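# Lower Bounds for Nonzero Entries in Non-Lipschitz Programming with Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear constraints, the nonzero entries of local minimizers of $f(x)+\|x\|_q^q$, $0<q<1$, are bounded away from zero as long as $x$ and $\nabla f(x)$ stay bounded. We ask whether this property survives nonlinear constraints when no qualification condition is assumed. We prove that it does for every system of polynomial constraints of degree at most $s\ge2$ in $n$ variables if $q<s^{-\kappa n}$, where $\kappa$ is an absolute constant. It can fail for all $q\ge s^{-(n-1)}$. For affine constraints together with $\ell\ge1$ convex quadratic inequalities, the exact worst-case range is $q<2^{-\ell}$. In the same ranges, every bounded sequence generated by the augmented Lagrangian method of Chen, Guo, Lu, and Ye, with polyhedral easy constraints, obeys such a bound. Each convergent subsequence therefore identifies the support of its limit in finitely many steps, even if the multipliers diverge. For the Schatten quasi-norm on $n\times n$ matrices, affine constraints can already destroy the corresponding bound on singular values, and the worst-case threshold for $q$ is $2^{-\Theta(n^2)}$.

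**Key words.** non-Lipschitz programming, lower bound theory, augmented Lagrangian method, support identification

**AMS subject classifications.** 90C26, 90C30, 14P10

## 1. Introduction.

We study the problem

$$\min_{x\in\mathcal X}\ f(x)+\Phi(x)\quad\text{s.t.}\quad c(x)=0,\ \ d(x)\le0,\qquad \Phi(x):=\|x\|_q^q=\sum_{i=1}^n|x_i|^q. \tag{1.1}$$

Here $q\in(0,1)$, $\mathcal X\subseteq\mathbb R^n$ is a polyhedron, and $f$, $c:\mathbb R^n\to\mathbb R^m$, and $d:\mathbb R^n\to\mathbb R^p$ are continuously differentiable. The feasible set is denoted by $\mathcal F$. The sparsity produced by $\Phi$ is usually explained by the following property.

**Definition 1.1.** *The set $\mathcal F$ has the lower bound property (LBP) of order $q$ if for every $L>0$ there is $\delta>0$ such that the following holds. If $f$ is continuously differentiable near $x$, if $x$ is a local minimizer of $f+\Phi$ over $\mathcal F$, and if $\|x\|\le L$ and $\|\nabla f(x)\|\le L$, then every entry of $x$ satisfies $x_i=0$ or $|x_i|\ge\delta$.*

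Bounds of this kind go back to Nikolova [16] and to Chen, Xu, and Ye [10] for regularized least squares. They were extended to box and linear constraints in [9, 3]. Chen, Guo, Lu, and Ye [7] motivate their study of nonlinear constraints by this property. Their supplement [8], which is the closest earlier work, derives a lower bound under additional assumptions on the objective and constraint functions.

The points of interest are those where $\mathcal F$ does not meet a coordinate subspace transversally, so that the basic qualification (BQ) of [7] fails. Sparse points are often of this kind. On the Stiefel manifold, for example, transversality fails as soon as two columns have disjoint supports [11]. This raises a question: *does the lower bound survive nonlinear constraints with no qualification at all, and do the iterates of the augmented Lagrangian (AL) method of [7] inherit it?*

The second part does not follow from the first, because AL iterates are infeasible. Nor does it follow from the thresholding gap of proximal gradient steps [6], since that gap vanishes with the step size as the penalty parameter grows. Bounded multipliers would suffice. However, the recent boundedness results [1, 13] concern safeguarded methods under a constraint qualification, and here a multiplier need not even exist.

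The answer depends on $q$. Our results are as follows.

- Polynomial constraints of degree at most $s\ge2$ always have the LBP if $q<s^{-\kappa n}$ (Corollary 2.1). This threshold depends on neither the coefficients nor the number of constraints. It is sharp up to the absolute constant $\kappa$ (Theorem 4.1).
- For convex sets, the LBP is equivalent to an error bound (Theorem 2.2). It holds for all systems of affine constraints and $\ell\geq1$ convex quadratic inequalities if and only if $q<2^{-\ell}$ (Corollary 2.1 and Theorem 4.1).
- In both ranges of $q$, every bounded sequence generated by the AL method of [7] satisfies a uniform lower bound (Theorem 3.1). The method and its parameters need no modification.
- For singular values of $n\times n$ matrices under affine constraints, the worst-case threshold is $2^{-\Theta(n^2)}$ (Theorem 4.2).

To the best of our knowledge, no lower bound or identification result for general polynomial constraints without a qualification was known. We prove that $\delta$ exists but do not give a formula for it.

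Section 2 treats local minimizers, section 3 treats the AL method, and section 4 shows that the ranges of $q$ are sharp.

**1.1. Notation and terminology.** The norm $\|\cdot\|$ is Euclidean, $\mathcal B_\delta(x)$ is a closed ball, and $\nabla g$ is the transposed Jacobian of $g$. We write $\iota_{\mathcal X}$ for the indicator function, $\mathcal N_{\mathcal X}$ for the normal cone, and $\partial$ for the limiting subdifferential [17]. Thus $w\in\partial\Phi(x)$ means that $w_ix_i=q|x_i|^q$ for all $i$. The letter $C$ denotes positive constants whose value may change.

Put $h:=(c,d)$ and $\Lambda:=\mathbb R^m\times\mathbb R^p_+$. A point $x\in\mathcal F$ is a KKT point if
$$0\in\nabla f(x)+\partial\Phi(x)+\mathcal N_{\mathcal X}(x)+\nabla h(x)\lambda,\qquad \nu^Td(x)=0$$
for some $\lambda=(\mu,\nu)\in\Lambda$. Given a reference point $x^*$, we write
$$T:=\{i\mid x_i^*=0\},\qquad \mathcal Z:=\{x\in\mathcal F\mid x_T=0\}.$$
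By compactness, the LBP fails if and only if there are functions $f_j$ and local minimizers $x^j$ of $f_j+\Phi$ over $\mathcal F$ such that

$$x^j\to x^*\in\mathcal F,\qquad x^j_T\ne0,\qquad \sup_j\|\nabla f_j(x^j)\|<\infty. \tag{1.2}$$

We use the following facts about semialgebraic sets.

- **(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection [12, Chapter 6].
- **(S2)** For small $t>0$, a semialgebraic function of $t$ is zero or is given by a convergent Puiseux series, which can be differentiated termwise [4].
- **(S3)** Let a subset of $\mathbb R^{2+N}$ be defined by sign conditions on any finite number of polynomials of degree at most $D\ge2$. Then its projection onto $\mathbb R^2$ is defined by sign conditions on polynomials of degree at most $D^{O(N)}$ [2, Theorem 14.16].
- **(S4)** Let $S\subseteq\mathbb R^2$ be defined by sign conditions on polynomials of degree at most $\Delta$. Let $\phi$ be semialgebraic with graph in the boundary of $S$, and let $\phi(t)\sim\phi_0t^a$ as $t\downarrow0$, where $\phi_0\neq0$ and $a\ne0$. Then $1/\Delta\le|a|\le\Delta$.

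To see (S4), note that some nonzero defining polynomial vanishes at $(t,\phi(t))$ for all small $t$. Two of its monomials must then have the same order in $t$.

## 2. Lower bounds for local minimizers.

A Łojasiewicz inequality applied to $\Phi$ itself gives an exponent that depends on $q$, whereas we need an exponent larger than $q$. We therefore replace the gradient of $\Phi$ by an arbitrary vector with the same signs. The resulting condition does not involve $q$.

For $\lambda=(\mu,\nu)\in\Lambda$, let
$$v(x,\lambda):=\|(c(x),d_J(x))\|,\qquad J:=\{j\mid \nu_j>0\ \text{or}\ d_j(x)>0\}.$$

**Definition 2.1.** *An exponent $\alpha\in(0,1]$ is admissible at $x^*\in\mathcal F$ if for every $\varepsilon>0$ there are $\theta,C,\delta>0$ such that*

$$\theta\,w^Tx+\lambda^Th(x)\le C\,\|w+\xi+\nabla h(x)\lambda\|\,(\|x_T\|+v)^\alpha+\varepsilon\|\lambda\|v \tag{2.1}$$

*whenever $x\in\mathcal X\cap\mathcal B_\delta(x^*)$, $\xi\in\mathcal N_{\mathcal X}(x)$, $\lambda\in\Lambda$, $v:=v(x,\lambda)\le\delta$, and*

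$$w_i=0\ \ (i\notin T),\qquad w_ix_i\ge0\ \ (i\in T). \tag{2.2}$$

If $\alpha$ is admissible, so is every smaller positive exponent. The next proof differentiates along an arc, as in the classical Bochnak–Łojasiewicz inequality [5].

**Proposition 2.1.** *There is an absolute constant $\kappa$ with the following property. If the components of $c$ and $d$ are polynomials of degree at most $s\ge2$, then $\alpha=s^{-\kappa n}$ is admissible at every $x^*\in\mathcal F$.*

*Proof.* Fix $\varepsilon>0$, a set $J\subseteq\{1,\dots,p\}$, and a face $G$ of $\mathcal X$. Put $g:=(c,d_J)$. Consider the tuples $(x,w,\xi,y)$ in which $x\in G\cap\mathcal B_1(x^*)$, $w$ satisfies (2.2), $\xi\perp G-G$, and $y$ is arbitrary. Define
$$r:=\|x_T\|+\|g(x)\|,\qquad R:=w+\xi+\nabla g(x)y,$$
$$\Theta:=\theta w^Tx+y^Tg(x)-\varepsilon\|y\|\,\|g(x)\|.$$
It suffices to find $\theta,C>0$ such that

$$\Theta\le C\|R\|\,r^\alpha\quad\text{whenever $r$ is small}. \tag{2.3}$$

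Indeed, (2.1) follows by taking $y=(\mu,\nu_J)$ and the face $G$ that contains $x$ in its relative interior. There are finitely many pairs $(J,G)$, and (2.3) is preserved when $\theta$ decreases.

For $\theta,b,t>0$, let $E(\theta,b,t)$ be the set of tuples with $r\le t$, $\Theta\ge1$, and $\|R\|\le b$. These sets increase with $b$ and with $t$.

*Step 1.* By (S1), select a tuple from each nonempty $E(\theta,b,t)$, semialgebraically in $(\theta,b,t)$. The graph of $(\theta,b,t)\mapsto\|g(x(\theta,b,t))\|$ is defined by polynomials of degree at most some $\Delta\ge1$. Fix $\theta:=1/(2\Delta)$. We claim that for each $b$, the set $E(\theta,b,t)$ is empty when $t$ is small.

Suppose not. Then the selection is an arc defined for all $t>0$. Since $x(t)$ is bounded, (S2) gives $tx'(t)\to0$.

For $i\in T$ we have $|x_i(t)|\le t$. Hence either $x_i(t)=0$ for small $t$, or $tx_i'=(a_i+o(1))x_i$ with $a_i\ge1$. By (2.2),
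$$t\,w^Tx'\ge\tfrac12w^Tx\quad\text{for small }t.$$

If $g(x(t))$ is nonzero for small $t$, it equals $t^a(g_0+o(1))$ with $g_0\ne0$. Here $a\ge1$ because $\|g(x(t))\|\le t$, and $a\le\Delta$ by (S4). Termwise differentiation gives
$$t\,\nabla g(x)^Tx'=a\,g(x)+o(\|g(x)\|).$$
If $g(x(t))$ vanishes for small $t$, this relation holds with $a=1$.

Finally, $\xi^Tx'=0$ because the arc lies in $G$. Since $a\theta\le1/2$, we obtain for small $t$
$$b\|tx'\|\ge t\,R^Tx'\ge\tfrac12w^Tx+a\,y^Tg(x)-a\varepsilon\|y\|\,\|g(x)\|\ge a\Theta\ge1.$$
This contradicts $tx'(t)\to0$ and proves the claim. Consequently,
$$\sigma(t):=\inf\{b>0\mid E(\theta,b,t)\ne\emptyset\}\to\infty\quad\text{as }t\downarrow0.$$

*Step 2.* Replace $y$ by its orthogonal projection onto the span of $g(x)$ and the columns of $\nabla g(x)^T$. This leaves $R$ unchanged and does not decrease $\Theta$. In deciding whether $E(\theta,b,t)$ is empty, we may therefore assume that
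$$y=z_0g(x)+\nabla g(x)^Tz,\qquad (z_0,z)\in\mathbb R^{n+1}.$$
Introduce three further variables for $\|x_T\|$, $\|g(x)\|$, and $\|y\|$. Then
$$S:=\{(t,b)\mid t,b>0,\ E(\theta,b,t)\ne\emptyset\}$$
is obtained by eliminating at most $4n+4$ variables from polynomial conditions of degree at most $4s$. By (S3), it is defined by polynomials of degree at most $s^{\kappa n}$, for an absolute constant $\kappa$.

If $\sigma$ is finite, its graph lies in the boundary of $S$. By Step 1, (S2), and (S4), we get $\sigma(t)\ge t^{-\alpha}/C$ for small $t$. The same bound is trivial if $\sigma(t)=\infty$ for small $t$.

Now take any tuple with $\Theta>0$. Then $r>0$, and dividing $(w,\xi,y)$ by $\Theta$ shows that $\|R\|\ge\sigma(r)\Theta$. This proves (2.3). ∎

For convex constraints, error bounds supply admissible exponents. The error bound for convex quadratic systems is due to Wang and Pang [20]. We include a short proof of the form we need.

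**Proposition 2.2.** *Let $c$ be affine, let each $d_j$ be convex, and let $x^*\in\mathcal F$. If $\alpha\in(0,1]$ and*

$$\operatorname{dist}(x,\mathcal Z)\le C(\|x_T\|+\|c(x)\|+\|d(x)_+\|)^\alpha\quad\text{for $x\in\mathcal X$ near $x^*$}, \tag{2.4}$$

*then $\alpha$ is admissible at $x^*$. If $\ell$ of the functions $d_j$ are convex quadratics and the others are affine, then* (2.4) *holds with $\alpha=2^{-\ell}$.*

*Proof.* Let $z$ be the projection of $x$ onto $\mathcal Z$. Then $w^Tx=w^T(x-z)$ and $\xi^T(x-z)\ge0$. Convexity and $\lambda^Th(z)\le0$ give $\lambda^Th(x)\le(\nabla h(x)\lambda)^T(x-z)$. Adding these relations and using (2.4) yields (2.1) with $\theta=1$.

For the second statement, Hoffman's error bound for linear systems reduces the matter to the following claim. Let $P$ be a polyhedron, let $g_1,\dots,g_\ell$ be convex quadratics, and let $S:=\{x\in P\mid g(x)\le0\}$ be nonempty. Then $\operatorname{dist}(x,S)\le C\|g(x)_+\|^{2^{-\ell}}$ on each bounded subset of $P$.

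We use induction on $\ell$, the case $\ell=0$ being trivial. If $g<0$ at some point of $P$, moving toward that point gives the bound with exponent $1$.

Otherwise, separation gives a nonzero $\omega\ge0$ such that $H:=\omega^Tg\ge0$ on $P$. Fix $\bar x\in S$. It minimizes $H$ on $P$ with value zero, so both terms in
$$H(x)=\nabla H(\bar x)^T(x-\bar x)+\tfrac12(x-\bar x)^TQ(x-\bar x),\qquad Q:=\nabla^2H,$$
are nonnegative on $P$. Hence the polyhedron
$$P':=\{x\in P\mid \nabla H(\bar x)^T(x-\bar x)=0,\ Q(x-\bar x)=0\}$$
contains $S$. Each $g_j$ with $\omega_j>0$ is affine on $P'$, so adding these constraints to $P'$ gives a polyhedron $P''\supseteq S$.

Two applications of Hoffman's bound give $\operatorname{dist}(x,P'')\le C\|g(x)_+\|^{1/2}$. Now apply the induction hypothesis to the remaining quadratics at the projection of $x$ onto $P''$. ∎

The next lemma contains the familiar polyhedral lower bound.

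**Lemma 2.1.** (i) *Let $x^*\in\mathcal X$. There is $C$ such that $\|x_T\|^{q-1}\le C(1+\|\zeta\|)$ for all $x\in\mathcal X$ near $x^*$ with $x_T\ne0$ and all $\zeta\in\partial\Phi(x)+\mathcal N_{\mathcal X}(x)$.*

(ii) *For every $x\in\mathcal X$, we have $\partial(\Phi+\iota_{\mathcal X})(x)\subseteq\partial\Phi(x)+\mathcal N_{\mathcal X}(x)$.*

*Proof.* (i) Hoffman's bound gives $z\in\mathcal X$ with $z_T=0$ and $\|x-z\|\le C\|x_T\|$. The partial derivatives of $\Phi$ with indices outside $T$ are bounded near $x^*$. Therefore $\zeta^T(x-z)\ge q\|x_T\|^q-C\|x-z\|$, which implies (i).

(ii) Let $V$ be the subspace of vectors that vanish wherever $x$ does. On $V$, the function $\Phi$ is smooth near $x$. By polyhedrality, $\mathcal N_{\mathcal X\cap V}(x)=\mathcal N_{\mathcal X}(x)+V^\perp$. Restriction to $V$ thus proves the inclusion for regular subgradients.

A limiting subgradient is a limit of regular subgradients at points $x^j\to x$. By (i), $x^j$ eventually has the same support as $x$. Also, $\mathcal N_{\mathcal X}(x^j)\subseteq\mathcal N_{\mathcal X}(x)$ eventually. Since $\mathcal N_{\mathcal X}(x)+V^\perp$ is closed, the inclusion passes to the limit. ∎

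For $x\in\mathcal X$, $\lambda=(\mu,\nu)\in\Lambda$, and $\rho>0$, put

$$\lambda^+:=\big(\mu+\rho c(x),\ [\nu+\rho d(x)]_+\big). \tag{2.5}$$

We call $(x,\lambda,\rho)$ *$L$-stationary* if
$$\operatorname{dist}\big(0,\ \partial\Phi(x)+\mathcal N_{\mathcal X}(x)+\nabla h(x)\lambda^+\big)\le L.$$
The following estimate serves both for local minimizers and for the AL method.

**Lemma 2.2.** *Let $\alpha\in(q,1)$ be admissible at $x^*\in\mathcal F$, and put $\beta:=(1-\alpha)/(2-\alpha)$. For every $L>0$ and $\varepsilon\in(0,1)$ there are $\delta,\theta',C>0$ such that each $L$-stationary triple with $\|x-x^*\|\le\delta$ and $\|\lambda^+-\lambda\|\le\delta\rho$ satisfies*

$$\theta'\rho\|x_T\|^q+(1-\varepsilon)\|\lambda^+\|^2\le\|\lambda\|^2+C\rho^{2\beta}. \tag{2.6}$$

*Moreover, for every $M>0$ there is $\bar\rho$ such that each such triple with $\|\lambda\|\le M\rho^\beta$ and $\rho\ge\bar\rho$ has $x_T=0$.*

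*Proof.* Put $u:=\|x_T\|$ and $D:=\|\lambda^+-\lambda\|$. If $\nu_j^+>0$ or $d_j(x)>0$, then $\nu_j^+-\nu_j=\rho d_j(x)$. Hence $v(x,\lambda^+)\le D/\rho$ and
$$2\rho\,(\lambda^+)^Th(x)=2(\lambda^+)^T(\lambda^+-\lambda)=\|\lambda^+\|^2-\|\lambda\|^2+D^2.$$

Take the element of $\partial\Phi(x)$ given by $L$-stationarity and set its entries outside $T$, which are bounded, to zero. The resulting vector $w$ satisfies (2.2) and $w^Tx\ge qu^q$. Applying (2.1) to $\lambda^+$, with $\sqrt{\varepsilon/2}$ in place of $\varepsilon$, gives
$$2\theta q\rho u^q+\|\lambda^+\|^2-\|\lambda\|^2+D^2\le C\rho u^\alpha+C\rho(D/\rho)^\alpha+\sqrt{2\varepsilon}\,\|\lambda^+\|D.$$

We bound the three terms on the right. Since $\alpha>q$, the first is at most $\theta q\rho u^q$ when $\delta$ is small. By Young's inequality, the second is at most $D^2/2+C\rho^{2\beta}$, and the third is at most $D^2/2+\varepsilon\|\lambda^+\|^2$. This proves (2.6).

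Now let $\|\lambda\|\le M\rho^\beta$ and $\rho\ge1$. By (2.6), $u^q\le C\rho^{2\beta-1}$ and $\|\lambda^+\|\le C\rho^\beta$. If $u>0$, Lemma 2.1(i) gives $u^{q-1}\le C\rho^\beta$. Therefore
$$C^{-1}\rho^{-\frac{1-\alpha}{(1-q)(2-\alpha)}}\le u\le C\rho^{-\frac{\alpha}{q(2-\alpha)}}.$$
Because $(1-\alpha)/(1-q)<1<\alpha/q$, this is impossible for large $\rho$. ∎

**Theorem 2.1.** *Suppose that at each point of $\mathcal F$ some exponent larger than $q$ is admissible. Then $\mathcal F$ has the LBP of order $q$. The same conclusion holds with KKT points in place of local minimizers.*

*Proof.* Fix $x^*\in\mathcal F$, an admissible exponent $\alpha\in(q,1)$, and $L>0$. Take $\delta$ from Lemma 2.2, applied with $L+1$ and $\varepsilon=1/2$. Let $\bar x$ be a local minimizer or a KKT point with $\|\bar x-x^*\|<\delta$ and $\|\nabla f(\bar x)\|\le L$. In view of (1.2), it suffices to show that $\bar x_T=0$.

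Suppose that $\bar x$ is a KKT point with multiplier $\lambda$. Then $(\bar x,\lambda,\rho)$ is $L$-stationary with $\lambda^+=\lambda$ for every $\rho$. Lemma 2.2 with large $\rho$ gives $\bar x_T=0$.

Suppose that $\bar x$ minimizes $f+\Phi$ on $\mathcal F\cap\mathcal B_r(\bar x)$, with $r>0$ small. Let $x^\rho$ minimize
$$f(x)+\Phi(x)+\|x-\bar x\|^2+\frac\rho2\big(\|c(x)\|^2+\|d(x)_+\|^2\big)$$
over $\mathcal X\cap\mathcal B_r(\bar x)$. Comparison with $\bar x$ shows that every limit point of $x^\rho$ as $\rho\to\infty$ is feasible and equals $\bar x$.

By Fermat's rule and Lemma 2.1(ii), the triple $(x^\rho,0,\rho)$ is $(L+1)$-stationary for large $\rho$. Also, $\|\lambda^+\|/\rho\to0$. Lemma 2.2 gives $x^\rho_T=0$ for large $\rho$, and hence $\bar x_T=0$. ∎

Propositions 2.1 and 2.2 now give the main result of this section.

**Corollary 2.1.** *The conclusions of Theorem 2.1 hold in each of the following cases.*

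(i) *The components of $c$ and $d$ are polynomials of degree at most $s\ge2$, and $q<s^{-\kappa n}$.*

(ii) *The constraints are affine except for $\ell$ convex quadratic inequalities, and $q<2^{-\ell}$.*

For convex sets, the property can be characterized exactly.

**Theorem 2.2.** *A closed convex set $\mathcal F$ has the LBP of order $q$ if and only if, at every $x^*\in\mathcal F$,*

$$\operatorname{dist}(x,\mathcal Z)=o(\|x_T\|^q)\quad\text{as $x\to x^*$ in $\mathcal F$}. \tag{2.7}$$

*Necessity holds for every closed set.*

*Proof.* Suppose that (1.2) holds, and let $z^j$ be the projection of $x^j$ onto $\mathcal Z$. Along the feasible segment $x^j+t(z^j-x^j)$, the entries in $T$ are multiplied by $1-t$. The right derivative of $f_j+\Phi$ at $t=0$ is nonnegative, so
$$q\|x_T^j\|_q^q\le C\|z^j-x^j\|.$$
Thus (2.7) fails.

Conversely, suppose that (2.7) fails. Then there are $M>0$ and $y^j\to x^*$ in $\mathcal F$ with $r_j:=\operatorname{dist}(y^j,\mathcal Z)>0$ and $\|y^j_T\|_q^q\le Mr_j$. Put
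$$f_j(x):=4M\sqrt{\|x-y^j\|^2+r_j^2/4}-\sum_{i\notin T}|x_i|^q.$$
The function $f_j+\Phi$ is coercive, and its value at $y^j$ is at most $3Mr_j$. Any minimizer $x^j$ over $\mathcal F$ therefore satisfies $\|x^j-y^j\|\le3r_j/4$. Hence $x^j\notin\mathcal Z$ and $x^j\to x^*$. The gradients of the functions $f_j$ are uniformly bounded near $x^*$, so (1.2) holds. ∎

## 3. Support identification by the augmented Lagrangian method.

We recall the method of [7], with $\mathcal X$ as the set of easy constraints. In the notation (2.5), the AL function is
$$\mathcal L(x,\lambda,\rho)=f(x)+\Phi(x)+\frac{\|\lambda^+\|^2-\|\lambda\|^2}{2\rho}.$$

**Algorithm 3.1** (see [7]). Choose $\lambda^0\in\Lambda$, $\rho_0>0$, $\gamma>1$, $\tau,\eta\in(0,1)$, and tolerances $\epsilon_k\ge0$. Choose a constant $\Upsilon$ no smaller than the objective value at a known feasible point. For $k=0,1,\dots$, perform these steps.

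1. Find $x^k\in\mathcal X$ such that $\mathcal L(x^k,\lambda^k,\rho_k)\le\Upsilon$ and
$$\operatorname{dist}\big(0,\ \nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}+\partial(\Phi+\iota_{\mathcal X})(x^k)\big)\le\epsilon_k,$$
where $\lambda^{k+1}=(\mu^{k+1},\nu^{k+1})$ is given by (2.5) at $(x^k,\lambda^k,\rho_k)$.
2. Put $V_k:=\max\big\{\|c(x^k)\|,\ \|\min\{\nu^{k+1}/\rho_k,-d(x^k)\}\|\big\}$.
3. If $k>0$ and $V_k\le\eta V_{k-1}$, put $\rho_{k+1}:=\rho_k$. Otherwise put
$$\rho_{k+1}:=\max\{\gamma\rho_k,\ \|\mu^{k+1}\|^{1+\tau},\ \|\nu^{k+1}\|^{1+\tau}\}.$$

**Theorem 3.1.** *Let $\{x^k\}$ be generated by Algorithm 3.1, and suppose that $\{x^k\}$ and $\{\epsilon_k\}$ are bounded. Suppose that one exponent $\alpha>q$ is admissible at all feasible accumulation points, as happens in both cases of Corollary 2.1. Then there is $\delta>0$ such that*
$$x_i^k=0\quad\text{or}\quad|x_i^k|\ge\delta\qquad\text{for all $i$ and $k$}.$$
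*In particular, all but finitely many terms of any convergent subsequence have the same support and signs as its limit.*

*Proof.* By compactness, it suffices to show that $x^k_T=0$ eventually along any subsequence converging to a point $x^*$. We may assume that $\alpha<1$, so that $\beta:=(1-\alpha)/(2-\alpha)>0$. By Lemma 2.1(ii), all triples $(x^k,\lambda^k,\rho_k)$ are $L$-stationary for one constant $L$.

The absolute value of $\min\{\nu_j^{k+1}/\rho_k,-d_j(x^k)\}$ lies between $[d_j(x^k)]_+$ and $\nu_j^{k+1}/\rho_k$. Consequently,

$$\|\lambda^{k+1}\|\le\|\lambda^k\|+2\rho_kV_k,\qquad \rho_kV_k\le\|\lambda^k\|+\|\lambda^{k+1}\|. \tag{3.1}$$

*Case (a): $\{\rho_k\}$ is bounded.* Then $V_k$ eventually decreases geometrically, and (3.1) shows that $\{\lambda^k\}$ is bounded. The conclusion follows from Lemma 2.1(i).

*Case (b): $\rho_k\to\infty$.* Call $j$ a *jump* if $\rho_j>\rho_{j-1}$. For consecutive jumps $j<j'$, we have $\rho_j=\dots=\rho_{j'-1}\le\rho_{j'}/\gamma$ and

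$$V_k\le\eta^{k-j}V_j\qquad(j\le k\le j'-2). \tag{3.2}$$

We first repeat the feasibility argument of [7]. The bound on $\mathcal L$ gives $\|\lambda^{k+1}\|\le\|\lambda^k\|+C\sqrt{\rho_k}$, and step 3 gives $\|\lambda^j\|=o(\rho_j)$ along the jumps. By (3.1) and (3.2),
$$\|\lambda^k\|\le\|\lambda^j\|+\frac{2(\|\lambda^j\|+\|\lambda^{j+1}\|)}{1-\eta}\qquad(j\le k<j').$$
Hence $\|\lambda^k\|+\|\lambda^{k+1}\|=o(\rho_k)$. It follows that $V_k\to0$, that all accumulation points are feasible, and that $\|\lambda^{k+1}-\lambda^k\|/\rho_k\to0$.

Choose an integer $N\ge1$ and then $\varepsilon\in(0,1)$ so that
$$\chi:=(1+\varepsilon)\Big[(1+\varepsilon)^N+\frac{6\eta^N}{1-\eta}\Big]<\gamma^\beta.$$
Apply Lemma 2.2 at each accumulation point, with $1-(1+\varepsilon)^{-2}$ in place of $\varepsilon$. Finitely many of the resulting open balls cover the compact set of accumulation points, so they contain $x^k$ for all large $k$. By (2.6),

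$$\|\lambda^{k+1}\|\le(1+\varepsilon)\|\lambda^k\|+C\rho_k^\beta\quad\text{for all large }k. \tag{3.3}$$

Let $j<j'$ be large consecutive jumps. By (3.1) and (3.3), $\rho_jV_j\le3\|\lambda^j\|+C\rho_j^\beta$. We use (3.3) for the first $N$ iterations starting from $j$ and for iteration $j'-1$. By (3.1) and (3.2), the iterations in between, if there are any, increase $\|\lambda^k\|$ by at most $2\rho_jV_j\eta^N/(1-\eta)$ in total. Therefore
$$\|\lambda^k\|\le\chi\|\lambda^j\|+C\rho_j^\beta\qquad(j\le k\le j').$$
In particular,
$$\frac{\|\lambda^{j'}\|}{\rho_{j'}^\beta}\le\frac{\chi}{\gamma^\beta}\,\frac{\|\lambda^j\|}{\rho_j^\beta}+C.$$
Since $\chi<\gamma^\beta$, the last two inequalities give a constant $M$ with $\|\lambda^k\|\le M\rho_k^\beta$ for all $k$. The last statement of Lemma 2.2 completes the proof. ∎

*Remark.* The limit need not be a KKT point. Under the constraint $(x_1-1)^2\le x_2$ with $q<1/2$, the point $(1,0)$ is a strict local minimizer for every $f$. It is a KKT point only if $\partial f(1,0)/\partial x_1=-q$. Theorem 3.1 applies whether or not this equality holds.

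## 4. Sharpness of the thresholds.

Our main examples use global minimizers and strongly convex quadratic functions $f$. They rest on the following lemma.

**Lemma 4.1.** *Let $\mathcal F$ be closed, let $x^*\in\mathcal F$, and let $\Psi\ge0$ be continuous. Let $\Psi_0$ be twice continuously differentiable near $x^*$, with $\Psi_0\le\Psi$ there and $\Psi_0(x^*)=\Psi(x^*)$. Suppose that $\mathcal F$ contains an arc $x(t)=x^*+te+o(t)$, $e\ne0$, such that*
$$\omega_0:=\limsup_{t\downarrow0}\frac{\Psi(x(t))-\Psi_0(x(t))}{t}<\infty.$$
*Then there are functions $f_j(x)=M_j\|x-a^j\|^2$ and global minimizers $x^j\ne x^*$ of $f_j+\Psi$ over $\mathcal F$ such that $x^j\to x^*$ and $\{\nabla f_j(x^j)\}$ is bounded. If $\omega_0=0$, one can take $M_j$ constant and $\{a^j\}$ bounded.*

*Proof.* We may assume that $x^*=0$ and $\|e\|=1$. Put $b:=\nabla\Psi_0(0)$. By Taylor's theorem and $\Psi\ge0$, there is $M_0>0$ with
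$$\Psi(x)\ge\Psi(0)+b^Tx-M_0\|x\|^2\quad\text{for all }x.$$
For $M\ge1$ and $\omega>\omega_0$, let $f(x):=(M_0+M)\|x\|^2-(b+\omega e)^Tx$. Up to a constant, $f$ has the required form. Moreover,
$$f(x)+\Psi(x)-\Psi(0)\ge M\|x\|^2-\omega e^Tx.$$
At $x(t)$ the left-hand side is at most $(\omega_0-\omega)t+o(t)$, which is negative for small $t$. Hence a global minimizer $x$ exists and satisfies $0<\|x\|\le\omega/M$. It follows that $\|\nabla f(x)\|\le\|b\|+(2M_0+3)\omega$.

Now fix $\omega$ and let $M\to\infty$. If $\omega_0=0$, fix $M=1$ and let $\omega\downarrow0$ instead. ∎

The chains in the next proof are the standard extremal examples for Łojasiewicz exponents; see [14].

**Theorem 4.1.** (i) *For $n,s\ge2$, there is a set in $\mathbb R^n$, defined by $n-1$ polynomial equations of degree $s$, on which the LBP fails for every $q\in[s^{-(n-1)},1)$.*

(ii) *For $\ell\ge1$, there is a set in $\mathbb R^{\ell+1}$, defined by $\ell$ convex quadratic inequalities, on which the LBP fails for every $q\in[2^{-\ell},1)$.*

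*In both cases the constraint gradients are linearly independent everywhere.*

*Proof.* Let $x^*:=(1,\dots,1,0)$ and $y:=x-x^*$. For (i), impose $y_{i+1}=y_i^s$ for $1\le i<n$. For (ii), take $s=2$ and $n=\ell+1$, and impose $y_i^2\le y_{i+1}$. The Jacobian with respect to $y_2,\dots,y_n$ is triangular and nonsingular.

In both cases $\mathcal Z=\{x^*\}$, and the arc $y(t)=(t,t^s,\dots,t^{s^{n-1}})$ is feasible. If $qs^{n-1}\ge1$, then Lemma 4.1 applies with $\Psi=\Phi$ and $\Psi_0(x)=\sum_{i<n}|x_i|^q$. It yields (1.2). ∎

The portfolio model with noise tolerance in [7, (4.3)] has one convex quadratic constraint, so Corollary 2.1 and Theorem 3.1 apply to it for all $q<1/2$. At $q=1/2$, the value used in the experiments of [7], its feasible set can lack the LBP. An instance is the ellipse $(x_1+x_2-1)^2+(x_2-\varepsilon)^2\le\varepsilon^2$, to which Lemma 4.1 applies at $(1,0)$.

The relaxed constant positive linear dependence (RCPLD) condition for the system restricted to the support yields the KKT conditions [7, Corollary 2.1]. It does not yield the LBP for any fixed $q$.

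**Example 4.1.** Choose an integer $K\ge1/q$, and let $\mathcal F\subseteq\mathbb R^3$ be the smooth surface
$$x_2=x_1\big(x_1-(x_3-1)^K\big).$$
At feasible points with $x_1=0$, the restricted constraint vanishes identically. At all other feasible points, it has a nonzero gradient. Thus the restricted system satisfies RCPLD everywhere, and $\operatorname{dist}(x,\mathcal Z)=O(\|x_T\|)$ on $\mathcal F$ near each feasible point.

For $t\in(0,1]$, put
$$a_t:=1+t+q(1+t)^{q-1}+Kq\,t^{Kq-1},\qquad f_t(x):=\tfrac12(x_3-a_t)^2.$$
The numbers $a_t$ are bounded. Along the curve $r\mapsto(r^K,0,1+r)$, $r>0$, the function $f_t+\Phi$ is convex in $r$ and is minimized at $r=t$.

Near that point, $(x_2,x_3)$ are smooth coordinates on $\mathcal F$, and $f_t+\Phi$ is a smooth function plus $|x_2|^q$. Hence $(t^K,0,1+t)$ is a local minimizer on $\mathcal F$. Letting $t\downarrow0$ shows that the LBP fails. In particular, convexity cannot be dropped from the sufficiency part of Theorem 2.2.

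The restriction on $q$ is also needed for the AL method.

**Example 4.2.** Let $q>1/2$, $\mathcal X=[1/2,2]\times[-1,1]$, $f(x)=-x_1-x_1^q$ near $\mathcal X$, and $d(x)=(x_1-1)^2-x_2$. There is $t_0\ge1$ such that, for $t\ge t_0$, the point
$$x(t):=\big(1+1/(2t),\ (q/t)^{1/(1-q)}\big)$$
satisfies $\nabla(f+\Phi)+t\nabla d=0$ and $0<d(x(t))\le1/(4t^2)$.

Start with $\nu^0\ge t_0$ and $\Upsilon\ge1$. The equation $t=\nu^k+\rho_kd(x(t))$ has a root $t>\nu^k$. Put $x^k:=x(t)$, so that $\nu^{k+1}=t$. Then
$$\mathcal L(x^k,\nu^k,\rho_k)\le f(x^k)+\Phi(x^k)+t\,d(x^k)\le1,$$
so step 1 holds with $\epsilon_k=0$. The increasing sequence $\nu^k$ cannot have a finite limit, because $\nu^{k+1}-\nu^k\ge\rho_0d(x(\nu^{k+1}))$. Thus $x^k\to(1,0)$, while $x_2^k>0$ for every $k$.

**4.1. Singular values under affine constraints.** Consider the Schatten regularizer $\Psi(X):=\sum_i\sigma_i(X)^q$ on $\mathbb R^{n\times n}$. Define the *spectral LBP* as in Definition 1.1, with $\Psi$ in place of $\Phi$ and singular values in place of entries. Bounds of this type are known for unconstrained problems [15].

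For vectors, affine constraints allow every $q<1$. For matrices, the threshold is exponentially small in the number of entries.

**Theorem 4.2.** (i) *Every polyhedron in $\mathbb R^{n\times n}$ has the spectral LBP for all $q<3^{-3\kappa n^2}$.*

(ii) *For $n\ge3$, there is an affine subspace of $\mathbb R^{n\times n}$ on which the spectral LBP fails for every $q\in[2^{-\lfloor n/3\rfloor^2},1)$.*

For example, there are affine constraints on $30\times30$ matrices for which no $q\ge2^{-100}$ gives a lower bound. The familiar example from semidefinite programming [19] encodes about $n$ successive squarings. To encode a number proportional to $n^2$, we borrow the index pattern $j=i+l$ from Strassen's degeneration of the matrix multiplication tensor [18].

*Proof.* (i) Substitute $X=U\operatorname{Diag}(x)V^T$ and impose $U^TU=V^TV=I$. Use as variables the entries of $x$ and the numbers $U_{ij}+2$ and $V_{ij}+2$. The latter lie in $[1,3]$, so their contribution to $\Phi$ is smooth and can be subtracted from $f$.

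We obtain a problem of the form (1.1) with at most $3n^2$ variables and constraints of degree at most $3$. A singular value decomposition of a local minimizer $X$ gives a local minimizer of this problem. Bounds on $X$ and $\nabla f(X)$ give bounds on the new variables and the new gradient. Corollary 2.1(i) now applies.

(ii) Put $k:=\lfloor n/3\rfloor$ and $N:=k^2$. List the variables $y_{(i,l)}$, $1\le i,l\le k$, in lexicographic order as $y_1,\dots,y_N$, and put $y_{N+1}:=0$. Let $\mathcal F$ consist of the matrices
$$X=\begin{pmatrix}I_k&B\\ A&W\end{pmatrix},\qquad A\in\mathbb R^{k\times k},\quad B,W\in\mathbb R^{k\times2k},$$
padded with zeros to size $n\times n$, such that
$$A_{il}=B_{l,i+l}=y_r,\qquad W_{i,i+l}=y_{r+1}$$
whenever $(i,l)$ is the $r$th pair. The other entries of $B$ are zero, and the other entries of $W$ are free. This set is an affine subspace.

For the $r$th pair $(i,l)$, we have
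$$P_r(y):=(AB)_{i,i+l}=\sum_{l'}y_{(i,l')}\,y_{(i+l-l',\,l')},$$
where the sum runs over the indices for which both factors are defined. The term with $l'=l$ is $y_r^2$. If $l'>l$, the first factor comes after $y_r$ in the list. If $l'<l$, the second factor does. Writing $m_r:=\max_{a\ge r}|y_a|$, we obtain

$$|P_r(y)-y_r^2|\le k\,m_1m_{r+1}\qquad(1\le r\le N). \tag{4.1}$$

A matrix in $\mathcal F$ has rank at most $k$ if and only if $W=AB$. In that case $y_{r+1}=P_r(y)$ for all $r$. If $y_r$ were the last nonzero variable, (4.1) would give $0=y_{r+1}=y_r^2$. Hence $y=0$, and $X^*:=\operatorname{Diag}(I_k,0)$ is the only matrix of rank at most $k$ in $\mathcal F$.

Next put $y_1=t$ and consider the equations $y_{r+1}=P_r(y)$ for $r<N$. Their Jacobian with respect to $y_2,\dots,y_N$ at the origin is the identity. The implicit function theorem gives a smooth solution $y(t)=O(t)$. By (4.1),
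$$m_{r+1}\le m_r^2+k\,m_1m_{r+1}.$$
Thus $m_{r+1}\le2m_r^2$ for small $t$, and so $P_N(y(t))=y_N(t)^2=O(t^{2^N})$.

Choose the free entries of $W$ equal to those of $AB$. This gives a smooth arc $X(t)\in\mathcal F$ with $X(0)=X^*$ and $X'(0)\ne0$. It differs from a matrix of rank $k$ in one entry, by $O(t^{2^N})$. Therefore $\sigma_i(X(t))=O(t^{2^N})$ for $i>k$.

The function $\Psi_0(X):=\sum_{i\le k}\sigma_i(X)^q$ is analytic near $X^*$. Indeed, it equals $\operatorname{tr}\psi(X^TX)$, where $\psi(z)=z^{q/2}$ near $1$ and $\psi(z)=0$ near $0$. If $q\ge2^{-N}$, Lemma 4.1 gives global minimizers $X^j\ne X^*$ with $X^j\to X^*$ and bounded gradients $\nabla f_j(X^j)$. Each has rank greater than $k$, so $0<\sigma_{k+1}(X^j)\to0$. Hence the spectral LBP fails. ∎
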